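# Execution-time opacity in one-clock parametric timed automata with rational parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is fully execution-time opaque if the duration of a run never reveals whether a private location was visited. For parametric timed automata with one clock and one integer-valued parameter, it is decidable whether some valuation achieves this. The case of rational-valued parameters was left open. We show that, over dense time, the problem is undecidable with *one clock and one rational- or real-valued parameter*, even when the clock is only compared with 0, 1 and the parameter. Undecidability for one clock and two integer-valued parameters follows. The proof stores a solution of a Diophantine equation in the errors made by repeatedly multiplying by one number and rounding. We also settle the existential variant, which asks for one valuation with one opaque duration. With one clock and any number of integer, rational or real parameters, deciding whether such a valuation exists is NP-complete. The previous upper bound, for integer parameters only, was 3NEXPTIME.

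## 1 Introduction

A system can betray a secret through its response time alone. *Opacity* is the requirement that an attacker's observations never determine the secret. For timed automata (TAs) [AD94], opacity is undecidable when the attacker sees timed traces [Cas09].

*Execution-time opacity* (ET-opacity) [ALMS22] considers an attacker who sees only the total duration of a run. A system is *∃-ET-opaque* if some duration is shared by a private and a public run. It is *fully ET-opaque* if private and public runs have the same durations. Both properties are decidable for TAs [ALLMS23].

A designer usually wants to choose the delays so that the system becomes opaque. This leads to parametric timed automata (PTAs) [AHV93] and to two problems, ∃OE and FOE. They ask whether the set of valuations ensuring ∃-ET-opacity, respectively full ET-opacity, is empty.

Both are undecidable in general, so André, Arcile and Lefaucheux [AAL24] studied PTAs with one clock and integer-valued parameters. They proved FOE decidable for one parameter and undecidable for sufficiently many, and they gave a 3NEXPTIME algorithm for ∃OE. Their methods rely on integer arithmetic, and they left open the case of rational parameters, which is the natural one over dense time.

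### 1.1 Contributions

We settle both problems for one-clock PTAs with rational or real parameters over dense time.

1. **FOE is undecidable with one clock and one rational or real parameter** (Theorem 1, Corollary 1). This holds when every edge resets the clock and guards mention only 0, 1 and the parameter. It also holds when the parameter is confined to $(0,1]$.
2. As a consequence, **FOE is undecidable with one clock and two integer parameters** (Corollary 2). This closes the gap in the number of parameters left in [AAL24].
3. **∃OE is coNP-complete with one clock and arbitrarily many parameters**, whether integer, rational or real (Theorem 2). If an ∃-ET-opaque valuation exists, then one of polynomial bit size exists.

The first result is the main one. A single number $\alpha$ has to hold all the unknowns of a Diophantine equation, and the automaton has to multiply them. We use the sequence obtained from 1 by repeatedly multiplying by $\alpha$ and rounding. Full ET-opacity can impose linear inequalities on the rounding errors. It can also impose an approximate linear recurrence on the *reciprocal* of their generating series. Together, these two kinds of linear conditions express quadratic equations.

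### 1.2 Related works

The closest work is [AAL24], whose results on FOE rest on parametric semi-linear sets [Lef23]. With one integer parameter, such sets are definable in one-parametric Presburger arithmetic, whose behavior is eventually periodic [BGW17]. Theorem 1 shows that decidability is lost for a rational parameter. Without parameters, full ET-opacity of TAs is coNEXPTIME-complete [DL26].

Undecidability of reachability emptiness needs more clocks. Miller [Mil00] obtained it with one rational parameter and four clocks. Tan and Wang [TW26] recently obtained it with two clocks and two integer parameters. They also reduce from Hilbert's tenth problem and use residues modulo several affine terms, but they store the unknowns by Chinese remaindering and compute with the two clocks. With one clock, reachability is decidable for any number of rational parameters [ALM20].

Several of our ingredients are classical. Integer sequences close to geometric progressions go back to Pisot [Pis38], and the reciprocal series is a variant of the remainder sequence of Rényi's expansions [Rén57]. The proof of Proposition 1 uses the rigidity of low-degree polynomials, as in Reed–Solomon decoding.

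For Theorem 2 we reuse the decomposition of runs into a path and loops from [AAL24], and one-clock regions as in [LMS04]. Lemma 5 is close in spirit to integer programming with gcd constraints [DHMP24], where gcds are compared with constants.

Section 2 gives the definitions. Section 3 encodes modular constraints in execution times. Section 4 proves undecidability of FOE, Section 5 treats ∃OE, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

Time is dense. We write $\|z\|$ for the distance from $z\in\mathbb R$ to $\mathbb Z$, and $\lfloor z\rceil$ for the nearest integer (ties upward). For reals, $a\equiv b\pmod\mu$ means $a-b\in\mu\mathbb Z$. Sums of sets are Minkowski sums, and $\Delta\varphi(j)=\varphi(j+1)-\varphi(j)$.

### 2.1 Parametric timed automata

**Definition 1.** A *one-clock PTA* has a clock $x$, finitely many parameters, and finitely many locations and edges. Three distinct locations $\ell_0,\ell_{priv},\ell_f$ are initial, private and final. Each location has an invariant. Each edge has a guard and may reset $x$. Guards and invariants are conjunctions of constraints $x\bowtie\tau$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $\tau$ is an affine term in the parameters, with integer coefficients written in binary.

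A valuation $v$ of the parameters turns a PTA $\mathcal A$ into a TA $v(\mathcal A)$. A run starts in $\ell_0$ with $x=0$ and alternates delays and edges, respecting guards and invariants. Its duration is the sum of its delays. Parameters range over $\mathbb N$, $\mathbb Q_{\ge0}$ or $\mathbb R_{\ge0}$, as specified.

Following [AAL24], a $(1,0,m)$-PTA has one parametric clock, no other clock and $m$ parameters, and $*$ stands for any number. We call a PTA *simple* if it has no invariants, every edge resets $x$, and $x$ is only compared with 0, 1 or a parameter.

### 2.2 Execution-time opacity problems

We consider runs that end on their first visit to $\ell_f$. Such a run is *private* if it visits $\ell_{priv}$, and *public* otherwise.

**Definition 2** ([ALMS22, ALLMS23]). A TA is *∃-ET-opaque* if its sets of private and public durations intersect. It is *fully ET-opaque* if these sets are equal, and *weakly ET-opaque* if every private duration is public.

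> **Emptiness problems ∃OE and FOE**
> INPUT: A PTA $\mathcal A$.
> PROBLEM: Is the set of valuations $v$ such that $v(\mathcal A)$ is ∃-ET-opaque (respectively, fully ET-opaque) empty?

## 3 Encoding modular constraints in execution times

In Sections 3 and 4, $\alpha$ is a large real number. If it is rational, we write $\alpha=P/Q$ in lowest terms. Otherwise we set $P=\infty$.

### 3.1 Boxes

**Definition 3.** Let $k\in\mathbb N$ and $\gamma>0$. A *$(k,\gamma)$-box* is a tuple $B=(I_0,\dots,I_k)$ of finite unions of intervals. Their endpoints are affine in $\alpha$ with rational coefficients, and $I_j\subseteq[-\gamma\alpha,\gamma\alpha]$ for all large $\alpha$.

A *$j$-residue* of an integer $d$ is a real $e$ such that
$$(j+1)\,d\equiv e\pmod{\alpha-j}.$$
We say that $d$ *lies in* $B$ if it has a $j$-residue in $I_j$ for every $j\in\{0,\dots,k\}$.

The factor $j+1$ appears because $d$ will be represented by the duration $d(\alpha+1)$, which is congruent to $(j+1)d$ modulo $\alpha-j$.

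### 3.2 Checking several boxes with one automaton

Full ET-opacity can express that no positive integer, up to a constant multiple of $P$, lies in any of finitely many boxes.

**Proposition 1.** *Let $r,N,K\ge1$ and $k\ge2N$ be integers, and put*
$$D=2^{(N+3)r},\qquad \gamma=\frac1{2^{N+3}D}.\tag{1}$$
*Given $r$ $(k,\gamma)$-boxes and an integer $\alpha_0$, one can compute an integer $\alpha_1\ge\alpha_0$ and a simple $(1,0,1)$-PTA $\mathcal A$ with parameter $p$ as follows. For every real $v(p)\ge0$, with $\alpha=v(p)+\alpha_1$, every public duration of $v(\mathcal A)$ is private, and:*

*(a) If $v(\mathcal A)$ is fully ET-opaque, then no integer $1\le d\le KP$ lies in any of the boxes.*

*(b) If $2KDP\le\alpha^N$ and no integer $1\le d\le 2KDP$ lies in any of the boxes, then $v(\mathcal A)$ is fully ET-opaque.*

*Sketch of proof.* For one box, private runs produce all multiples of $\alpha+1$. Public runs hide those that miss the box in some coordinate. They also hide all large multiples, using two loops whose durations combine into a multiple of $\alpha+1$ only after a number of steps of the order of $P$.

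With several boxes, the public runs for one box could hide the leaks of another. We therefore shift each box by its own offset and merge the boxes coordinate by coordinate. It remains to exclude durations that use different boxes in different coordinates. For the relevant durations $z$, the function $j\mapsto z/(\alpha-j)$ is nearly a polynomial of degree at most $N$, and this prevents any switch between offsets. See Appendix B.1. ∎

## 4 Undecidability of FOE for (1,0,1)-PTAs

### 4.1 Rounding sequences

We use formal series $V=\sum_{i\ge0}v_iX^{-i}$. For a polynomial $h=\sum h_iX^i$, let $\langle h,V\rangle=\sum h_iv_i$ be the constant term of $hV$. Put $|h|_1=\sum|h_i|$ and $h_{[j]}=(h-h(j))/(X-j)$.

**Definition 4.** A *rounding series* is a series $V$ with $v_0\in\mathbb Z$ and $v_{i+1}=\lfloor\alpha v_i\rceil$. Its *error series* is $W=(1-\alpha/X)V$. Thus $w_0=v_0$, and $|w_i|\le1/2$ for $i\ge1$.

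Let $U=\sum u_iX^{-i}$ be the rounding series with $u_0=1$. Let $E=\sum E_iX^{-i}$ be its error series, and let $R=1/E=\sum\rho_iX^{-i}$.

Rounding errors can be read from residues, and multiplying by $R$ makes them integral.

**Lemma 1.** *Let $V$ be a rounding series with error series $W$. For $h\in\mathbb Z[X]$ and $j\in\mathbb N$,*
$$\langle h,V\rangle\equiv h(j)v_0+\langle Xh_{[j]},W\rangle\pmod{\alpha-j}.$$
*Moreover, $(1-\alpha/X)R$ and $WR$ have integer coefficients.*

**Example 1.** Let $\alpha=100+y$ with $y=3/(\alpha-1)\approx0.0303$. Then $u_1=100$, $u_2=10003$, $E_1=-y$ and $E_2=-y+y^2$. The integer $u_2-u_1$ is congruent to $y^2\approx 9/\alpha^2$ modulo $\alpha$. So $\alpha$ stores the integer 3, and a residue exposes its square.

We now do the same for $n$ integers at once. Put
$$\Pi=\prod_{j=1}^n(X-j),\qquad \Pi_j=\frac{\Pi}{X-j},\qquad \Lambda_g(S)=\langle Xg,S\rangle .$$
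For $1\le j\le n$ and $1\le s\le4$, let $g_{j,s}\in\mathbb Q[X]$ be the polynomial of degree less than $4n$ such that
$$g_{j,s}\equiv(-\Pi_j(j))^s(X-j)^{s-1}\pmod{(X-j)^4},\qquad g_{j,s}\equiv0\pmod{\Pi_j^4}.$$

**Lemma 2.** *One can compute $C_0\ge1$, depending only on $n$, with the following property. Let $R^*=1+\sum_{j=1}^n y_j/(X-j)$ with real $y_j$, expanded in powers of $X^{-1}$. Put $\chi_j=\Pi_j(j)y_j$, and assume $Y=\max_j|\chi_j|\le1$. Then*
$$|\Lambda_{g_{j,s}}(1/R^*)-\chi_j^s|\le C_0(|\chi_j|^sY+Y^5),\qquad |\Lambda_{\Pi^4}(1/R^*)|\le C_0Y^5.$$

### 4.2 Reduction from Hilbert's tenth problem

A *diagonal system* is a finite set of equations $\sum_{j=1}^nc_j\xi_j^s=0$ with integer coefficients, each with its own exponent $s\in\{1,2\}$. We write $F=(n+2)!$.

**Lemma 3.** *From an integer polynomial $f$ one can compute a diagonal system in $n\ge3$ unknowns such that:*

- *if $f$ has an integer zero, then the system has an integer solution with $\xi_1=1$;*
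- *if the system has an integer solution with $0<|\xi_1|\le F^3$, then $f$ has an integer zero.*

Fix such a system. Let $\mathcal G$ consist of the two polynomials
$$g_{1,3}-\sum_j g_{j,4}\pm\Pi^4\tag{2}$$
and, for each equation $\sum c_j\xi_j^s=0$, the two polynomials
$$g_{1,s}\pm2F^6\sum_jc_jg_{j,s}.\tag{3}$$
All are nonzero, because the $g_{j,s}$ are linearly independent and of degree less than $4n$. For $g\in\mathcal G$, fix a positive multiple $\hat g\in\mathbb Z[X]$ of $g$.

**Constants.** We choose the following, in this order.

1. $r=2(2+|\mathcal G|)$, $T=4n+1$, $L=5n+4$, $N=L^2+1$, and $D,\gamma$ as in (1).
2. A multiple $k\ge2N$ of $N$ such that, with $\sigma=2L(k+1)^L/\gamma$ and $K=\sigma^L$,
$$(k/N)^N>5KD.\tag{4}$$
This is possible because $K=O(k^{N-1})$.
3. An integer $M$ with $M\ge(k+1)(|h(j)|+|h_{[j]}|_1)$ for all $0\le j\le k$ and all $h$ in
$$\mathcal H=\{1,X,\dots,X^T,\;X\Pi,\;X\Pi_1\}\cup\{X\hat g: g\in\mathcal G\}.$$
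4. A rational $\beta>0$ with $\beta\le\gamma/(16FM^2)$ and $\beta\le1/(2(n+3)C_0F)$.

**Boxes.** We use three kinds of $(k,\gamma)$-boxes.

- The *size box* has $I_0=\{0\}$, and $I_j=[-\gamma\alpha,\gamma\alpha]$ for $j\ge1$.
- The *recurrence box* has
$$I_0=\{e\in[-M,M]:\|e\|\ge\beta\},\qquad I_1=[-\beta\alpha/F,\ \beta\alpha/F],$$
together with $I_j=[-M,M]$ for $2\le j\le n$ and $I_j=[-\gamma\alpha,\gamma\alpha]$ for $j>n$.
- For $g\in\mathcal G$, the *sign box* of $g$ has $I_0=[-\gamma,0]$, and $I_j=(j+1)j\hat g(j)+[-\gamma,\gamma]$ for $j\ge1$.

**Proposition 2.** *One can compute $\alpha_0$ such that the following holds for every real $\alpha\ge\alpha_0$. If no integer $d$ with $1\le|d|\le KP$ lies in any of these boxes, then the system has an integer solution with $0<|\xi_1|\le F^3$.*

*Sketch of proof.* The size box forces $P>\alpha^L$, so all the integers we build from rounding series are tested. The recurrence box forces $R$ to be close to a series $R^*$ as in Lemma 2, where $(\alpha-j)\chi_j$ is nearly an integer $\xi_j$ and $|\xi_1|\le F^3$. The sign boxes force $\Lambda_g(E)>0$ for all $g\in\mathcal G$. The polynomials (2) then exclude $\xi_1=0$ and make the errors in Lemma 2 negligible. The polynomials (3) give the equations. See Appendix B.3. ∎

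**Proposition 3.** *Suppose that the system has an integer solution with $\xi_1=1$. Then there are arbitrarily large rationals $\alpha$ such that $2KDP\le\alpha^N$ and no integer $d$ with $1\le|d|\le2KDP$ lies in any of the boxes.*

*Sketch of proof.* We encode the solution in a root of $\theta=A+\sum_j z_j/(\theta-j)$, with integers $z_j$ and a large integer $A$. We take for $\alpha$ a good rational approximation of $\theta$ whose denominator has a prescribed size. See Appendix B.4. ∎

**Theorem 1.** *From an integer polynomial $f$ one can compute a simple $(1,0,1)$-PTA $\mathcal A_f$ such that:*

- *if $f$ has an integer zero, then $\mathcal A_f$ is fully ET-opaque for some arbitrarily large rational values of its parameter;*
- *otherwise, $\mathcal A_f$ is not even weakly ET-opaque for any value in $\mathbb R_{\ge0}$.*

*Proof.* Apply Proposition 1 to the boxes above and their opposites $(-I_0,\dots,-I_k)$, with $\alpha_0$ from Proposition 2. There are $r$ boxes in all, and the opposites account for negative $d$. Weak and full ET-opacity coincide for the resulting PTA, since its public durations are private. The first claim follows from Lemma 3 and Propositions 3 and 1(b). The second follows from Propositions 1(a) and 2 and Lemma 3. ∎

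**Corollary 1.** *FOE and its weak variant are undecidable for simple $(1,0,1)$-PTAs with a rational or real parameter. This remains true if the parameter is restricted to $(0,1]$.*

**Corollary 2.** *FOE and its weak variant are undecidable for simple $(1,0,2)$-PTAs with integer parameters.*

*Proof of both corollaries.* The first statement follows from Theorem 1 and Fact 1 of Appendix A.

Let $\mathcal A_f(p,q)$ be $\mathcal A_f$ with the constant 1 replaced by $q$. For $q>0$, its durations are $q$ times those of $\mathcal A_f$ at the value $p/q$. Hence $\mathcal A_f(1,q)$ gives the statement for $(0,1]$.

For Corollary 2, add the constraint $x<q$ to the first edge of each public branch of $\mathcal A_f(p,q)$, whose guard is $x=0$. Nothing changes when $q>0$. When $q=0$ there are private runs and no public ones. ∎

In particular, no algorithm can synthesize the fully ET-opaque valuations of these PTAs in a representation whose emptiness is decidable.

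## 5 Complexity of ∃OE for (1,0,∗)-PTAs

The algorithm of [AAL24] passes through existential Presburger arithmetic with divisibility. We show that a single bilinear equation suffices, and that such an equation has small solutions.

A *scheme* consists of a conjunction $\Phi$ of linear constraints on the parameters, an interval $I$ with affine endpoints (possibly $+\infty$), and affine terms $a_1,\dots,a_m$. At a valuation satisfying $\Phi$, the interval must be nonempty, and the *value* of the scheme is $I+a_1\mathbb N+\dots+a_m\mathbb N$. At other valuations its value is empty.

**Lemma 4.** *Given a $(1,0,*)$-PTA, a nondeterministic polynomial-time procedure outputs schemes with integer coefficients whose values, at every real valuation, have the set of private durations as their union. The same holds for public durations.*

**Lemma 5.** *Let $\Phi$ be a system of integer linear inequalities in $z$, and let $c,a_1,\dots,a_m$ be affine forms with integer coefficients. Suppose that*
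$$\Phi(z)\ \wedge\ c(z)=\sum_i\kappa_i\,a_i(z)$$
*has a solution with $z$ integral and $\kappa\in\mathbb N^m$. Then it has one of polynomial bit size.*

**Theorem 2.** *For $(1,0,*)$-PTAs with parameters in $\mathbb N$, $\mathbb Q_{\ge0}$ or $\mathbb R_{\ge0}$, deciding whether some valuation is ∃-ET-opaque is NP-complete. Thus ∃OE is coNP-complete. If such a valuation exists, then one of polynomial bit size exists.*

*Proof.* Guess a private and a public scheme, with intervals $I$ and $I'$. Their values intersect exactly when both sets of constraints hold and some $c\in I-I'$ equals $\sum\kappa'_ia'_i-\sum\kappa_ia_i$, with natural numbers $\kappa_i,\kappa'_i$. Apart from this one equation, all conditions are linear in $c$ and the parameters.

With integer parameters, $c$ is an integer, so Lemma 5 applies. With rational parameters, we multiply through by a new unknown $z_0\ge1$, a common denominator, and apply Lemma 5 again. With real parameters, fixing the multipliers leaves a rational linear system, which has a rational solution if it has a real one. In each case a solution of polynomial size can be guessed and checked.

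Hardness holds without parameters. Given a subset-sum instance $s_1,\dots,s_m$ with target $s$, let public runs wait either 0 or $s_i$ at step $i$, and let the private run wait $s$. ∎

## 6 Conclusion and perspectives

**Table 1.** ET-opacity emptiness for one-clock PTAs over dense time.

| Problem | Class | Parameters | In [AAL24] | Here |
|---|---|---|---|---|
| FOE | $(1,0,1)$ | integer | decidable | |
| FOE | $(1,0,2)$ | integer | open | undecidable |
| FOE | $(1,0,1)$ | rational | open | undecidable (also for reals) |
| ∃OE | $(1,0,*)$ | integer | 3NEXPTIME | coNP-complete |
| ∃OE | $(1,0,*)$ | rational | open | coNP-complete (also for reals) |

With one clock and rational parameters, the two notions of ET-opacity behave very differently. Finding a valuation with one opaque duration is in NP for any number of parameters. Deciding whether some valuation makes all durations opaque is impossible with a single parameter.

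The valuations built in our reduction have large denominators and lie very close to algebraic numbers. It would be interesting to know whether one can decide the existence of an *open set* of fully ET-opaque valuations. We also leave open whether FOE is decidable for a single parameter restricted to irrational values.

## References

- [AAL24] É. André, J. Arcile, E. Lefaucheux. Execution-time opacity problems in one-clock parametric timed automata. FSTTCS 2024. arXiv:2410.01659.
- [AD94] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
- [AHV93] R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. STOC 1993.
- [ALLMS23] É. André, E. Lefaucheux, D. Lime, D. Marinho, J. Sun. Configuring timing parameters to ensure execution-time opacity in timed automata. arXiv:2310.20392, 2023.
- [ALM20] É. André, D. Lime, N. Markey. Language preservation problems in parametric timed automata. *Logical Methods in Computer Science* 16(1), 2020.
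- [ALMS22] É. André, D. Lime, D. Marinho, J. Sun. Guaranteeing timed opacity using parametric timed model checking. *ACM TOSEM* 31(4), 2022.
- [BGW17] T. Bogart, J. Goodrick, K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis*, 2017.
- [Cas09] F. Cassez. The dark side of timed opacity. ISA 2009.
- [DHMP24] R. Défossez, C. Haase, A. Mansutti, G. A. Pérez. Integer programming with GCD constraints. SODA 2024.
- [DL26] S. Dépernet, E. Lefaucheux. Execution-time opacity in (controllable) timed automata is hard. arXiv:2610.15478, 2026.
- [Lef23] E. Lefaucheux. When are two parametric semi-linear sets equal? Technical report, HAL.
- [LMS04] F. Laroussinie, N. Markey, Ph. Schnoebelen. Model checking timed automata with one or two clocks. CONCUR 2004.
- [Mat93] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- [Mil00] J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.
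- [Pis38] C. Pisot. La répartition modulo 1 et les nombres algébriques. *Ann. Scuola Norm. Sup. Pisa* 7, 1938.
- [Rén57] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.* 8, 1957.
- [Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- [TW26] H. Tan, X. Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.

## A Recalling known results

**Fact 1** ([Mat93]). It is undecidable whether a multivariate integer polynomial has an integer zero.

**Fact 2** (Dirichlet). For reals $\zeta_1,\dots,\zeta_L$ and an integer $\sigma\ge1$, some integer $1\le m\le\sigma^L$ satisfies $\|m\zeta_i\|\le1/\sigma$ for all $i$.

**Fact 3.** If $\varepsilon<1/3$ and $\|m\zeta\|\le\varepsilon$ for $m=1,\dots,m_0$, then $\|\zeta\|\le\varepsilon/m_0$. Indeed, the first multiple of $\|\zeta\|$ above $\varepsilon$ lies in $(\varepsilon,2\varepsilon]$, so its index exceeds $m_0$.

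**Fact 4** ([Sch86, §17.1]). Every integer solution of a system of integer linear inequalities in $t$ unknowns has the form $b+\sum_{l=1}^t\mu_lr_l$ with $\mu_l\in\mathbb N$. Here $b$ is an integer solution, the $r_l$ are integer solutions of the homogeneous system, and $b$ and the $r_l$ have polynomial bit size.

## B Proof of results

In B.1 and B.3, asymptotic notation refers to $\alpha\to\infty$. All implied constants and thresholds are computable from the fixed data and do not depend on $P$. We take $\alpha_1$, respectively $\alpha_0$, above the finitely many thresholds used.

### B.1 Proof of Proposition 1

Let the boxes be $B_i=(I^i_0,\dots,I^i_k)$ for $1\le i\le r$. Put $\lambda=\alpha+1$ and $t_i=2^{-(N+3)i}$. Define
$$Z_j=\bigcup_i(t_i\lambda+I^i_j),\qquad C=\{m\lambda+b: m,b\in\mathbb N,\ b\ge1,\ m\ge KDb\}.$$
For large $\alpha$ we have $Z_j\subseteq(0,\alpha-j)$, since $\gamma<t_i\le1/16$. Let
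$$S=\bigcup_i\{(d+t_i)\lambda:d\in\mathbb N,\ d\ge1\},$$
$$S'=\bigcup_i(t_i\lambda+C)\ \cup\ \bigcup_{j=0}^k\Big(\big([0,\alpha-j)\setminus Z_j\big)+(\alpha-j)\mathbb N\Big).$$

**The automaton.** Note that $C=(KD\lambda+1)+(KD\lambda+1)\mathbb N+\lambda\mathbb N$. The order between finitely many affine terms is constant for large $\alpha$. Hence $S$ and $S'$ are fixed finite unions of sets $I+\mu\mathbb N+\mu'\mathbb N$, where $I$ is a nonempty bounded interval and all data are affine in $\alpha$.

Scale all durations by a common denominator, which does not affect opacity. Then substitute $\alpha=p+\alpha_1$ with $\alpha_1$ large. The lower endpoint of $I$, its length, $\mu$ and $\mu'$ are now each either 0 or of the form $ap+b$, with integers $a\ge0$ and $b\ge1$.

All edges reset $x$. A delay of exactly $ap+b$ is a chain of edges guarded by $x=p$ or $x=1$, and $\mu\mathbb N$ is a cycle of such edges. A delay in $[0,ap+b]$ is a chain guarded by $x\le p$ or $x\le1$. Open ends are obtained by adding $x>0$ or $x<1$ to one edge guarded by $x\le 1$. Unions are branches entered under the guard $x=0$.

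We thus obtain a simple PTA with public durations $S'$ and private durations $S\cup S'$, up to the scaling. It is fully ET-opaque if and only if $S\subseteq S'$.

**Proof of (a).** Suppose that $1\le d\le KP$ lies in $B_i$, and let $z=(d+t_i)\lambda\in S$. For every $j$ we have $z\equiv t_i\lambda+(j+1)d\pmod{\alpha-j}$, so $z$ is congruent to a point of $Z_j$. Thus $z\in S'$ would require $z=(t_{i'}+m)\lambda+b$ for some $i'$, with $b\ge1$ and $m\ge KDb$. Then
$$Db=D(d-m+t_i-t_{i'})\,\lambda$$
is both a positive integer and an integer multiple of $\lambda$. So $\alpha$ is rational and $Db\ge P+Q$. Hence $m>KP\ge d$, which makes the right-hand side negative. This contradiction shows that $z\notin S'$.

**Proof of (b).** Suppose that $z=(d+t_i)\lambda\in S\setminus S'$.

If $d>2KDP$, then $d\lambda=(d-Q)\lambda+(P+Q)\in C$, because $d-Q\ge KD(P+Q)$ when $\alpha\ge2$. Hence $d\le2KDP\le\alpha^N$.

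As $z\notin S'$, for each $0\le j\le k$ there are an index $i(j)$ and a real $e_j\in I^{i(j)}_j$ with
$$z\equiv t_{i(j)}\lambda+e_j\pmod{\alpha-j}.$$
Put $i(-1)=i$ and $\varphi(j)=z/(\alpha-j)$. Then $\|\varphi(j)-t_{i(j)}\|\le2\gamma$ for $-1\le j\le k$. Also,
$$\Delta^{N+1}\varphi(j)=\frac{(N+1)!\,z}{\prod_{l=0}^{N+1}(\alpha-j-l)}=O(1/\alpha).$$

Let $\mathbf 1_m$ be the indicator function of $\{j:i(j)=m\}$. Fix $-1\le j\le k-N-1$ and put $c_m=\Delta^{N+1}\mathbf 1_m(j)$. These are integers with $\sum_m|c_m|\le2^{N+1}$, and
$$\Big\|\sum_mc_mt_m\Big\|\le2^{N+2}\gamma+O(1/\alpha)<1/D.$$
The sum is a multiple of $1/D$ of absolute value at most $1/4$, so it is zero. If $c_m$ were the first nonzero coefficient, it would contribute at least $t_m$ in absolute value, and the later ones at most $t_m/4$. So all $c_m$ vanish.

It follows that $\mathbf 1_i$ agrees on $\{-1,\dots,k\}$ with a polynomial of degree at most $N$. It takes the value 0 or 1 at more than $2N$ points, so it is constant. It equals 1 at $-1$, so $i(j)=i$ for all $j$. Therefore $d$ lies in $B_i$, contrary to the hypothesis. ∎

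### B.2 Proofs of Lemmas 1, 2 and 3

**Lemma 1.** Write $h=h(j)+(\alpha-j)h_{[j]}+(X-\alpha)h_{[j]}$. The congruence follows because $\langle h_{[j]},V\rangle$ is an integer and $(X-\alpha)V=XW$. Since $U$ has integer coefficients and constant term 1, so does $1/U$. Finally, $(1-\alpha/X)R=1/U$ and $WR=V/U$. ∎

**Lemma 2.** Put $\psi=R^*-1$, so that $1/R^*=\sum_l(-\psi)^l$. The number $\Lambda_g(\psi^l)$ is the coefficient of $X^{-1}$ in $g\psi^l$. It is therefore the sum of the residues of this rational function at its poles. It is a homogeneous polynomial of degree $l$ in $y$, and it vanishes for $l=0$ and for $l>\deg g+1$. The terms with $l\ge5$ thus contribute $O(Y^5)$.

For $l\le4$, the poles of $\psi^l$ have order at most 4. Hence $\Pi^4\psi^l$ has no pole, and $g_{j,s}\psi^l$ can have a pole only at $j$. Its residue there is $(-\Pi_j(j))^s$ times the coefficient of $(X-j)^{-s}$ in the Laurent expansion of $\psi^l$ at $j$. That coefficient is 0 for $l<s$, equals $y_j^s$ for $l=s$, and is divisible by $y_j^s$ for $l>s$. The term $l=s$ contributes exactly $\chi_j^s$, and both bounds follow. ∎

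**Lemma 3.** With auxiliary unknowns, write $f=0$ as a system of equations of the forms $a=1$, $a+b=c$ and $ab=c$. For each unknown $w$, add $\tau$ unknowns and product equations defining $w^2,w^4,\dots,w^{2^\tau}$.

Add an unknown $\xi_1$ and replace each equation $a=1$ by $a=\xi_1$. Replace each equation $ab=c$ by
$$(a+b)^2-(a-b)^2=(c+\xi_1)^2-(c-\xi_1)^2,$$
where the four bracketed terms are new unknowns defined by linear equations. The result is a diagonal system with $n=O(\tau)$ unknowns. Choose $\tau$ so that $n\ge3$ and $2^{2^\tau}>F^3$.

An integer zero of $f$ extends to a solution with $\xi_1=1$. Conversely, take an integer solution with $0<|\xi_1|\le F^3$ and divide it by $\xi_1$. This gives a rational solution of the original equations in which each $w^{2^\tau}$ has denominator less than $2^{2^\tau}$. So each $w$ is an integer. ∎

### B.3 Proof of Proposition 2

By Lemma 1 and the choice of $M$, for $h\in\mathcal H$ and any rounding series $V$, the integer $\langle h,V\rangle$ has the $j$-residue
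$$(j+1)h(j)v_0+e_j,\qquad |e_j|\le M\max_{1\le i\le T}|w_i|.\tag{5}$$
If $h(0)=0$, this 0-residue is $\langle h,W\rangle$. If $V=U$, the whole residue (5) has absolute value at most $M$. Lemma 1 also shows that each $u_i$ with $i\le T$ is itself congruent modulo $\alpha-j$ to a real of absolute value at most $M$.

**Step 1: $P>\alpha^L$.** Suppose not. By Fact 2 there is $1\le m\le K$ with $\|mP/\alpha^{i+1}\|\le1/\sigma$ for $0\le i<L$. Since
$$\frac1{\alpha-j}=\sum_{i<L}\frac{j^i}{\alpha^{i+1}}+O(\alpha^{-L-1}),$$
we obtain, for $1\le j\le k$,
$$\Big\|\frac{(j+1)mP}{\alpha-j}\Big\|\le\frac{L(k+1)^L}\sigma+O(1/\alpha)\le\gamma .$$
Also $mP\in\alpha\mathbb Z$. So $mP$ lies in the size box, a contradiction.

Hence no nonzero integer $d$ with $|d|\le\alpha^L$ lies in any box. Note also that 0 does not lie in the recurrence box.

**Step 2: the errors are small.** For $1\le i\le T$, the integer $u_i$ has $j$-residues bounded by $M$, and it has the 0-residue $E_i\in[-1/2,1/2]$. It avoids the recurrence box, so $|E_i|<\beta$.

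We have $\rho_i=-E_i-\sum_{0<l<i}E_l\rho_{i-l}$ and $2T\beta\le1$. By induction, $|\rho_i|\le2\beta$ for $1\le i\le T$. Define
$$\chi=\langle X\Pi,R\rangle,\qquad\chi_j=\langle X\Pi_j,R\rangle,\qquad Y=\max_j|\chi_j|.$$
As $|\Pi|_1=(n+1)!$, we have $|\chi|\le F\beta$ and $Y\le F\beta$, where $F\beta\le1/16$.

**Step 3: $\chi=O(\alpha^{-T-1})$ and $|\chi_1|\le(F^3+o(1))/\alpha$.** Let $h\in\{X\Pi,X\Pi_1\}$, and let $V$ be a rounding series. By Lemma 1, for $1\le i\le n+1$ the number
$$w_i+v_0\rho_i+\sum_{0<l<i}w_l\rho_{i-l}$$
is an integer. The last sum is at most $n\beta$ in absolute value. Summing against the coefficients of $h$, and using $1+n(n+1)!\le F$, gives
$$\|\langle h,W\rangle\|<\beta\ \Longrightarrow\ \|v_0\langle h,R\rangle\|\le F\beta.\tag{6}$$

Put $c=\gamma/(2M^2)$, so that $F\beta\le c/8$. First take $h=X\Pi$ and $v_0=mu_i$, with $1\le m\le c\alpha$ and $0\le i\le T$. The integer $\langle h,V\rangle$ is $O(\alpha^{T+n+2})=O(\alpha^{L-1})$, so it avoids the recurrence box.

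For $j\le n$ we have $h(j)=0$, so its residue (5) is bounded by $M$. For $j>n$, we may replace $u_i$ in (5) by a congruent real bounded by $M$. This gives a residue bounded by $M^2m+M\le\gamma\alpha$. So the integer can miss the box only at $j=0$, which means $\|\langle h,W\rangle\|<\beta$.

By (6), $\|mu_i\chi\|\le F\beta$ for all these $m$. Fact 3 gives
$$\|u_i\chi\|\le\frac{F\beta}{\lfloor c\alpha\rfloor}\le\frac1{4\alpha}.$$
Since $|\chi|<1/2$ and $u_{i+1}\le2\alpha u_i$, induction on $i$ shows that $|u_i\chi|\le1/(4\alpha)$ for $i\le T$. Hence $\chi=O(\alpha^{-T-1})$.

Now take $h=X\Pi_1$ and $v_0=m$, with $1\le m\le\beta\alpha/F^2$. The residue (5) is bounded by $2(n-1)!\,m+M\le\beta\alpha/F$ for $j=1$. It is bounded by $M$ for $j\in\{0,2,\dots,n\}$, and by $\gamma\alpha$ for $j>n$. As before, $\|m\chi_1\|\le F\beta$. Fact 3 gives $|\chi_1|\le F\beta/\lfloor\beta\alpha/F^2\rfloor$, as claimed.

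**Step 4: the unknowns.** Define
$$\xi_j=(\alpha-j)\chi_j-\chi=-\langle X(X-\alpha)\Pi_j,R\rangle .$$
These are integers by Lemma 1, and $|\xi_1|\le F^3$ by Step 3.

Let $\tau_i=\langle X^{i+1}\Pi,R\rangle$ for $0\le i\le 3n$. Then $\tau_0=\chi$, $|\tau_i|\le1/16$, and $\tau_{i+1}-\alpha\tau_i\in\mathbb Z$. By induction and Step 3,
$$\tau_i=\alpha^i\chi=O(\alpha^{-n-2})=O(\alpha^{-5}).$$

Put $y_j=\chi_j/\Pi_j(j)$, and let $R^*$ be as in Lemma 2. Its coefficients are $\rho_i^*=\sum_jy_jj^{i-1}$ for $i\ge1$, so $\langle X\Pi_j,R^*\rangle=\chi_j$. The $\Pi_j$ form a basis of the polynomials of degree less than $n$, so $\rho_i=\rho_i^*$ for $i\le n$.

Moreover, $\langle X^{i+1}\Pi,R^*\rangle=0$ for all $i\ge0$. Since $\Pi$ is monic, the bound on the $\tau_i$ gives $\rho_i-\rho^*_i=O(\alpha^{-5})$ for $i\le T$. Each $E_i$ is a fixed polynomial in $\rho_1,\dots,\rho_i$. Therefore, for each fixed $g$ of degree at most $4n$,
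$$\Lambda_g(E)=\Lambda_g(1/R^*)+O(\alpha^{-5}).\tag{7}$$

**Step 5: $\Lambda_g(E)>0$ for $g\in\mathcal G$.** Let $d_g=\langle X\hat g,U\rangle$. As $u_i\sim\alpha^i$, this integer is nonzero and $O(\alpha^T)$. By (5) and $M\beta\le\gamma$, it satisfies the conditions of the sign box of $g$ for all $j\ge1$. Its 0-residue $\Lambda_{\hat g}(E)$ lies in $[-\gamma,\gamma]$. Since $d_g$ avoids the box, this residue is positive.

**Step 6: the equations hold.** Apply Step 5, (7) and Lemma 2 to either polynomial in (2):
$$(1-C_0Y)\sum_j\chi_j^4\le(1+C_0Y)|\chi_1|^3+(n+2)C_0Y^5+O(\alpha^{-5}).$$
The choice of $\beta$ gives $(n+3)C_0Y\le1/2$, so
$$Y^4\le4|\chi_1|^3+O(\alpha^{-5}).\tag{8}$$
Hence $Y=O(\alpha^{-3/4})$. It follows that $\xi_j=O(\alpha^{1/4})$ and $\alpha\chi_j=\xi_j+O(\alpha^{-3/4})$.

For $s\in\{1,2\}$ we have $\alpha^sY^{s+1}=O(\alpha^{-1/4})$. Lemma 2 and (7) therefore give
$$\alpha^s\Lambda_{g_{j,s}}(E)=\xi_j^s+O(\alpha^{-1/4}).$$
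Step 5, applied to both polynomials in (3), now yields
$$2F^6\Big|\sum_jc_j\xi_j^s\Big|\le\xi_1^s+o(1)\le F^6+o(1).$$
The sum is an integer, so it is zero.

**Step 7: $\xi_1\ne0$.** Suppose that $\xi_1=0$. Then $\chi_1=O(\alpha^{-T-2})$, and (8) gives $Y=O(\alpha^{-5/4})$. So every $\xi_j$ is zero, and every $\chi_j$ is $O(\alpha^{-T-2})$.

Then $\alpha-u_1=\rho_1=\sum_jy_j=O(\alpha^{-T-2})$. Consequently $u_i=u_1^i$ and $E_i=-\rho_1u_1^{i-1}$ for $1\le i\le T$, so $\Lambda_g(E)=-\rho_1g(u_1)$ for $g\in\mathcal G$. The two polynomials in (2) have opposite leading coefficients, so they have opposite signs at $u_1$. This contradicts Step 5. ∎

### B.4 Proof of Proposition 3

Fix a solution with $\xi_1=1$, and put
$$b_j=(-1)^{n-j}\binom{n+1}{j+1}\xi_j,\qquad z_j=j(j+1)b_j .$$
Then $\Pi_j(j)z_j=(n+1)!\,\xi_j$. Let $A$ be a large integer. In this proof, asymptotic notation refers to $A\to\infty$ with the solution fixed.

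**Choice of $\alpha$.** By the intermediate value theorem there is $\theta\in(A-1,A+1)$ with
$$\theta=A+\sum_{j=1}^n\frac{z_j}{\theta-j}.$$
The sum is a fixed nonzero rational function of $\theta$, with denominator $\Pi(\theta)$. So $|\theta-A|$ is $O(1/A)$, and it is at least a positive constant times $A^{-n}$.

Let $Q_0=\lfloor A^{N-1}/(16KD\cdot N!)\rfloor$. By Fact 2 there are coprime integers $a,q$ with $1\le q\le Q_0$ and $|q\theta-a|\le1/Q_0$. We have $q>\sqrt A$. Otherwise $\|q\theta\|=q|\theta-A|>1/Q_0$, since $N-1>n$.

Choose integers $P,Q$ with $Pq-Qa=1$ and $Q_0\le Q\le2Q_0$. Let $\alpha=P/Q$, which is in lowest terms. Then
$$|P-\theta Q|=\frac{|1+Q(a-q\theta)|}q\le\frac3q=o(1).\tag{9}$$
In particular, $\alpha-\theta=O(A^{1-N})$ and $2KDP\le\alpha^N$. Now let $1\le|d|\le2KDP$.

**The size box.** Suppose that $d$ lies in it. By symmetry we may assume $d>0$. Since $d\in\alpha\mathbb Z$, we have $d=mP$ with $1\le m\le2KD$.

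For $0\le j\le k$, write $\varphi(j)=d(\alpha+1)/(\alpha-j)$ as an integer plus $\varepsilon(j)$, with $|\varepsilon(j)|\le2\gamma$. For $0\le j\le k-N$,
$$\Delta^N\varphi(j)=(1+o(1))\frac{N!\,mQ}{A^{N-1}}\in\Big[\frac1{20KD},\frac13\Big].$$
The difference $\Delta^N\varphi-\Delta^N\varepsilon$ is an integer, and $|\Delta^N\varepsilon|\le2^{N+1}\gamma\le1/4$. Hence $\Delta^N\varepsilon=\Delta^N\varphi$.

The $N$-th difference of $\varepsilon$ at 0 with step $k/N$ is a sum of $(k/N)^N$ values of $\Delta^N\varepsilon$. By (4) it exceeds $1/4$. But it is also at most $2^{N+1}\gamma\le1/4$, a contradiction.

**The recurrence box.** Put $A'=A-\sum_j(j+1)b_j$ and
$$\omega(t)=1-\frac At-\sum_j\frac{z_j}{t(t-j)}=1-\frac{A'}t-\sum_j\frac{(j+1)b_j}{t-j}.$$
Then $\omega(\theta)=0$, and $\omega'=O(1/A)$ near $\theta$. So $d\,\omega(\alpha)=o(1)$ by (9).

If $d$ has $j$-residues $e_j\in I_j$, then reducing $d\,\omega(\alpha)$ modulo 1 gives
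$$\Big\|\frac{A'e_0}\alpha+\sum_{j=1}^n\frac{b_je_j}{\alpha-j}\Big\|=o(1).$$
Here $A'/\alpha\to1$, the residues $e_0,e_2,\dots,e_n$ are bounded, and $|b_1|=\binom{n+1}2\le F/2$. Hence $\|e_0\|\le\beta/2+o(1)$, which contradicts $e_0\in I_0$.

**The sign boxes.** Let $y_j=z_j/(\theta-j)$, and let $R^*$ be as in Lemma 2. Then
$$(X-\theta)R^*=X-A-\sum_j\frac{z_j}{X-j}.$$
So $(1-\theta/X)R^*$ has integer coefficients and constant term 1. Its inverse $U^*$ has integer coefficients and satisfies $(1-\theta/X)U^*=E^*$, where $E^*=1/R^*$.

For $1\le i\le T$ we have $E_i^*=O(1/A)$ and $u_i^*=O(A^i)$. Hence
$$u_i^*-\alpha u^*_{i-1}=E_i^*+O(A^{T-N})=o(1).$$
It follows that $u_i=u_i^*$ and $E_i=E_i^*+O(A^{-5})$ for $i\le T$.

In Lemma 2 we now have $\chi_j=(n+1)!\,\xi_j/(\theta-j)$. Therefore $A^3\Lambda_g(E)\to((n+1)!)^3$ for $g$ in (2). Since the equations hold, $A^s\Lambda_g(E)\to((n+1)!)^s$ for $g$ in (3).

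Thus, for each $g\in\mathcal G$, the 0-residue $\Lambda_{\hat g}(E)$ of $d_g=\langle X\hat g,U\rangle$ is positive and $o(1)$. So $d_g$ does not lie in the sign box of $g$. We finish by showing that any $d$ in our range that lies in this box equals $d_g$.

Let $z=(d-d_g)(\alpha+1)$, which is $O(\alpha^{N+1})$. By (5) and the definition of the box, for $-1\le j\le N$ we can write
$$z=\kappa(j)(\alpha-j)+e(j),\qquad\kappa(j)\in\mathbb Z,\quad|e(j)|\le2\gamma,$$
with $\kappa(-1)=d-d_g$ and $e(-1)=0$. Dividing by $\alpha-j$ shows that the integer $\Delta^{N+1}\kappa(-1)$ is $O(1/\alpha)$, so it is zero.

For $1\le i\le N+1$, taking $i$-th differences in the displayed identity gives
$$(\alpha+1-i)\,\Delta^i\kappa(-1)-i\,\Delta^{i-1}\kappa(-1)=-\Delta^ie(-1).$$
The right-hand side has absolute value at most $2^{N+2}\gamma<1$. So $\Delta^i\kappa(-1)=0$ implies $\Delta^{i-1}\kappa(-1)=0$. By descending induction, $\kappa(-1)=0$, that is, $d=d_g$. ∎

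### B.5 Proof of Lemma 4

Record in the locations whether $\ell_{priv}$ has been visited, and remove the edges leaving $\ell_f$. Guess a total preorder $\Phi$ on 0 and the terms of the PTA. It splits $\mathbb R_{\ge0}$ into polynomially many *regions*, which are points or open intervals. Every guard and invariant has a constant truth value on each region.

Cut a run into segments after each reset. A segment starts with $x=0$, and its duration is the value of $x$ when its last edge is taken. Consecutive edges taken in one open region can all be taken at any single value of that region. So the existence of a segment from $\ell$ to $\ell'$ with duration $\delta$ depends only on $\Phi$ and the region of $\delta$. It is decided by graph search on pairs of a location and a region.

We obtain a multigraph of polynomial size whose edges are labeled by regions. The durations along a path form the sum of its labels.

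The edge multiset of a path from the initial to the relevant final vertex is a simple path plus simple cycles with multiplicities $\kappa\ge1$, with connected union. There need be no more cycles than edges, since we can remove each cycle as many times as possible before choosing the next. Conversely, by Euler's theorem, any positive multiplicities on such a connected family give a path.

Guess such a family, and guess for each cycle whether $\kappa=1$ or $\kappa\ge2$. The durations of a cycle form an interval $J$ with affine endpoints $a\le b$. We claim that
$$\bigcup_{\kappa\ge2}\kappa J=2J+a\mathbb N+b\mathbb N,$$
where the last two terms are omitted if $b=\infty$. This is clear if $a=b$ or $b=\infty$. Otherwise the intervals $2J+sa+(\kappa-2-s)b$, for $0\le s\le\kappa-2$, have length $2(b-a)$ and spacing $b-a$, so their union is $\kappa J$. Summing over the simple path and the cycles gives the scheme. ∎

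### B.6 Proof of Lemma 5

Here *small* means of polynomial bit size, and all notation is local. It suffices to find a solution in which $z$ or $\kappa$ is small. The other then solves an integer linear system, and Fact 4 applies.

Fix a solution. Discard the $a_i$ that vanish at it, and negate all forms if necessary so that $c\ge0$ there. Add to $\Phi$ the constraint $c\ge0$ and, for each $i$, whichever of $a_i\ge1$ and $a_i\le-1$ holds. Substitute the parametrization of Fact 4. We may thus assume that:

- $z$ ranges freely over $\mathbb N^t$;
- $c=c_0+\sum_lc_lz_l$ has nonnegative coefficients;
- each $a_i=a_{i0}+\sum_la_{il}z_l$ has $a_{i0}\ne0$, and its coefficients are all nonnegative or all nonpositive.

With $w_l=c_l-\sum_i\kappa_ia_{il}$, the equation reads
$$\sum_{l\ge1}w_lz_l=\sum_i\kappa_ia_{i0}-c_0 .$$

**Case 1: all $a_i$ are positive.** If every $w_l\le0$, then every $\kappa_i\le c_0$ and we are done.

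Otherwise, say $w_1>0$. Then $w_1\le c_1$, and $\kappa_i\le c_1$ whenever $a_{i1}>0$. So we are done unless some $a_{i1}$ is zero.

In that case, reduce modulo $w_1$ every $z_l$ with $l\ge2$ and every $\kappa_i$ with $a_{i1}=0$. This preserves $w_1$, and it preserves the divisibility by $w_1$ of
$$\sum_i\kappa_ia_i(0,z_2,\dots,z_t)-c(0,z_2,\dots,z_t).$$
Make this number nonnegative by adding a small multiple of $w_1$ to one $\kappa_i$ with $a_{i1}=0$. Its quotient by $w_1$ is a small value of $z_1$ that completes the solution.

**Case 2: some $a_i$ is negative.** If none is positive, then $\kappa=0$ and we are done. Otherwise both signs occur. Then a suitable $\kappa$ exists exactly when $g(z)=\gcd_ia_i(z)$ divides $c(z)$, and we look for a small such $z$.

If all the forms $a_i$ are proportional, then $g$ is itself a positive integer affine form. Case 1 applies to the equation $c=\kappa g$.

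Otherwise, say $a_1$ and $a_2$ are not proportional. If their linear parts are linearly dependent, then for some $l\ge1$ the form $a_{1l}a_2-a_{2l}a_1$ is a nonzero constant $\delta$. Then $g(z)$ always divides $\delta$, and we may reduce $z$ modulo $\delta$.

In the remaining case we may assume $\delta=a_{11}a_{22}-a_{21}a_{12}\ne0$.

*Primes dividing $\delta$.* Let $\pi$ be such a prime, let $\nu$ be the $\pi$-adic valuation, and put $e=\nu(\delta)+1$. Choose coprime integers $r_1,r_2$ with $w_1r_1+w_2r_2=0$. The integer points $z$ and $z+(r_1,r_2,0,\dots,0)$ both satisfy the equation, so $g$ divides $c$ at both.

If $\pi^e$ divided $g$ at both points, it would divide $\delta r_1$ and $\delta r_2$, hence $\delta$. So $\nu(g)<e$ at one of them. Then $\nu(g)\le\nu(c)$ on the whole class of that point modulo $\pi^e$. By the Chinese remainder theorem, some class modulo $\delta^2$ satisfies this inequality for all primes dividing $\delta$.

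*Other primes.* Choose a small $z^0\in\mathbb N^t$ in this class such that
$$H=a_{11}a_2(z^0)-a_{21}a_1(z^0)\ne0.$$
This is possible because the coefficient of $z_2$ in this form is $\delta$. The form does not depend on $z_1$.

Let $G=\gcd(a_1(z^0),a_2(z^0))$, and let $\mu$ be the largest divisor of $H$ coprime to $G$. Put $z'=z^0+(\mu\delta^2,0,\dots,0)$, which is small and lies in the same class.

Suppose that a prime $\pi\nmid\delta$ divides both $a_1(z')$ and $a_2(z')$. Then $\pi\mid H$.

- If $\pi\nmid G$, then $\pi\mid\mu$. So $z'\equiv z^0\pmod\pi$ and $\pi\mid G$, a contradiction.
- If $\pi\mid G$, then $\pi\nmid\mu$. So $\pi$ divides $a_{11}$ and $a_{21}$, hence $\delta$, again a contradiction.

Thus every prime factor of $g(z')$ divides $\delta$, and therefore $g(z')$ divides $c(z')$. ∎
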